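# Exponential Worst-Case Cost of Lagrangian Aggregation in Interior Point Bundle Methods for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point bundle methods collect subgradients at strictly feasible points. The limited memory method of Karmitsa, Mäkelä, and Ali averages them with the same weights for the objective and all constraints. It stops when the aggregate subgradient of the Lagrangian, its locality measure, and the complementarity residual are small. We study this test with tolerance $\varepsilon$ and a positive distance measure parameter. In the worst case, every randomized algorithm needs $\exp(\Omega(1/\varepsilon))$ exact searches along lines, or along polynomial curves of fixed degree, to find a point at which the test can be passed. The hard problems are nonconvex, have three variables and three Lipschitz constraints, and satisfy the Cottle constraint qualification with a fixed margin. The order of the exponent is optimal. If each function is instead given its own weights, $O(n\varepsilon^{-2})$ exact line searches suffice in $n$ variables, for a fixed Lipschitz constant, initial gap, and initial slack. This upper bound needs no constraint qualification.

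**Keywords:** Nonsmooth optimization, constrained optimization, bundle methods, interior point methods, subgradient aggregation, oracle complexity.

## 1 Introduction

In this paper, we determine the worst-case cost of stopping an interior point bundle method that aggregates subgradients of the Lagrangian. The problem considered is

$$
\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i\in\mathcal P=\{1,\dots,p\},\tag{1}
$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are Lipschitz continuous and may be nonsmooth and nonconvex. Its Lagrangian is $L(x,\mu)=f(x)+\sum_{i\in\mathcal P}\mu_ig_i(x)$.

Karmitsa, Mäkelä, and Ali [11] solve (1) with a method whose iterates and bundle points are strictly feasible. During null steps the multiplier is frozen and all the functions are aggregated with common weights. The main stopping test asks that a stationarity measure $w^1_k$ and a complementarity measure $w^2_k$ be small. Theorem 4.8 of [11] states that accumulation points satisfy $0\in\partial L(\bar x,\bar\mu)$, and that they are Karush-Kuhn-Tucker (KKT) points if $w_k^2\to0$. No rate is given. The authors observe very short feasible segments in their experiments and suggest curvilinear search as a possible remedy.

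We show that neither curvilinear search of fixed degree nor any change of the direction, memory, or multiplier update gives a subexponential worst-case bound for this test. Giving each function its own aggregation weights does give a polynomial bound. For $n=p=3$, a fixed Lipschitz constant, and a fixed initial objective gap, the numbers of exact line searches are as follows. Here the initial slack is $\min_i|g_i(x_1)|$.

| Task | Common weights | Separate weights |
|---|---|---|
| Stationarity only, small fixed tolerance, initial slack $s\to0$ | $(1/s)^{\Theta(1)}$ | $O(\log(1/s))$ |
| Full test, tolerance $\varepsilon\to0$, initial slack at least $1/2$ | $\exp(\Theta(1/\varepsilon))$ | $O(\varepsilon^{-2})$ |

The lower bounds are in Theorem 4.4 and the upper bounds are in Theorems 5.4 and A.1. The gap persists for constraints with Lipschitz gradients if the functions can be evaluated only at strictly feasible points, a situation that motivates [11].

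Without constraints, a small average of nearby subgradients can be found in polynomially many evaluations by randomized methods (see, e.g., [5, 17]). Grimmer and Jia [8] extend this to approximate Fritz John points of (1). They reach approximate KKT points under a constraint qualification that involves all nearby subgradients of all nearly active constraints. Our polynomial bound needs no qualification. On the other hand, it depends on $n$, and it measures complementarity at the final point, as in [11], whereas [8] measures it on a ball.

For smooth problems, Birgin et al. [2] study unscaled KKT conditions with a different measure of complementarity. Hinder and Ye [10] prove polynomial bounds for a Fritz John criterion. They also explain why traditional barrier analyses give exponential bounds, and prove such a lower bound for gradient descent with a fixed step. Our lower bound holds for all algorithms.

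The exponential lower bounds for nonsmooth stationarity in [6, 7, 14] grow with the dimension, and those in [6, 7] concern deterministic methods. Ours is exponential in $1/\varepsilon$ in dimension three. The closest comparison of common and separate models that we know is by Lin and Zhang [15]. They note that, for convex piecewise smooth problems, separate cutting plane models need to track only the pieces of the individual functions. To our knowledge, an exponential gap between the two kinds of aggregation has not been shown before.

Several of our tools are borrowed. Hiding a random path is a standard way to prove lower bounds for local search and stationary points (see, e.g., [1, 3]). Our polynomial method combines a rescaled improvement function [12] with the cutting plane search for a direction of Davis et al. [5] and a bisection of the kind used in [5, 13]. The Appendix uses the aggregation of Wolfe [16], analyzed as in [17].

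Section 2 defines the two stopping criteria and the computational model. We construct the hard problems in Section 3 and prove the lower bound in Section 4. Section 5 presents the method with separate weights, and Section 6 concludes. The upper bound for common weights is proved in the Appendix.

## 2 Background and Stopping Criteria

We write $g_0=f$ and assume that $g_0,\dots,g_p$ are $M$-Lipschitz, with $M\ge1$ and $p\ge1$. The feasible region is $S$, and $S^\circ=\{x\mid g_i(x)<0\text{ for all }i\in\mathcal P\}$. The starting point satisfies

$$
g_i(x_1)\le -s\quad(i\in\mathcal P),\qquad f(x_1)-\inf_S f\le\Delta,
$$

where $0<s\le1$. Tolerances satisfy $0<\varepsilon\le\min\{1,\Delta\}$.

We use the following properties of the Clarke subdifferential [4, Chapter 2]. For an $M$-Lipschitz function $\psi$, the map $\partial\psi$ is upper semicontinuous, with nonempty convex compact values in the ball of radius $M$. The subdifferential of a sum is contained in the sum of the subdifferentials. That of a finite maximum is contained in the convex hull of the subdifferentials of the functions attaining it. Finally, Lebourg's mean value theorem gives $\psi(x')-\psi(x)=\xi^T(x'-x)$ for some $\xi\in\partial\psi(y)$, with $y$ strictly between $x$ and $x'$.

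A point $x\in S$ is a *KKT point* if $0\in\partial f(x)+\sum_{i\in\mathcal P}\mu_i\partial g_i(x)$ for some $\mu\ge0$ with $\mu_ig_i(x)=0$ for all $i\in\mathcal P$. The *Cottle constraint qualification* holds at $x$ if

$$
0\notin\operatorname{conv}\bigcup\{\partial g_i(x)\mid i\in\mathcal P,\ g_i(x)=0\}.
$$

It holds *with margin* $\varkappa>0$ if all elements of this set have norm at least $\varkappa$.

**Certificates.** A *bundle* for $\psi$ consists of finitely many points $y_j\in S^\circ$, subgradients $\xi_j\in\partial\psi(y_j)$, and weights $\lambda_j\ge0$ with sum one. Its aggregate subgradient and its aggregate linearization error at $x$ are

$$
\tilde\xi=\sum_j\lambda_j\xi_j,\qquad
\tilde\alpha=\sum_j\lambda_j\,|\psi(x)-\psi(y_j)-\xi_j^T(x-y_j)|.
$$

DEFINITION 2.1. A *Lagrangian $\varepsilon$-certificate* at $x\in S$ consists of a vector $\mu\ge0$ and a bundle for $L(\cdot,\mu)$ such that

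$$
\|\tilde\xi\|^2\le\varepsilon,\qquad \sum_j\lambda_j\|y_j-x\|^2\le\varepsilon,\tag{2}
$$

$$
\tilde\alpha\le\varepsilon,\qquad \sum_{i\in\mathcal P}\mu_i|g_i(x)|\le\varepsilon.\tag{3}
$$

If only (2) is required, we call the certificate *partial*.

DEFINITION 2.2. A *separate $\varepsilon$-certificate* at $x\in S$ consists of a vector $\mu\ge0$ and one bundle for each of $g_0,\dots,g_p$. All bundle points must lie within distance $\sqrt\varepsilon$ of $x$ and, with $\mu_0=1$,

$$
\Big\|\sum_{i=0}^p\mu_i\tilde\xi_i\Big\|^2\le\varepsilon,\qquad
\sum_{i=0}^p\mu_i\tilde\alpha_i\le\varepsilon,\qquad
\sum_{i\in\mathcal P}\mu_i|g_i(x)|\le\varepsilon.
$$

Definition 2.2 is the stricter one regarding distances and linearization errors. It is more permissive only in treating the functions separately. Neither definition bounds the multipliers or scales the residuals by them.

REMARK 2.3. Step 2 of [11, Algorithm 3.1] stops when

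$$
w_k^1=\tilde\xi^TD_k\tilde\xi+2\tilde\beta\le\varepsilon_1
\quad\text{and}\quad
w_k^2=\sum_{i\in\mathcal P}\mu_i|g_i(x_k)|\le\varepsilon_2.
$$

The point $x_k$ and the multiplier do not change during null steps, so $\tilde\xi$ comes from a bundle for $L(\cdot,\mu)$. By formulas (5) and (21) of [11], $\tilde\beta$ is the weighted average of the larger of the absolute linearization error and $\gamma\|y_j-x_k\|^2$. Suppose that $\gamma>0$, as is chosen there for nonconvex problems, and that $D_k\succeq d_{\min}I$ with $d_{\min}>0$, as is assumed there. Then stopping yields a Lagrangian $\varepsilon$-certificate with

$$
\varepsilon=\max\{\varepsilon_1/d_{\min},\ \varepsilon_1/2,\ \varepsilon_1/(2\gamma),\ \varepsilon_2\}.\tag{4}
$$

The condition on $w_k^1$ alone yields a partial certificate. The algorithm has a second exit, taken when its descent direction is short. That exit does not check the signs of the multiplier estimates, and we do not study it.

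The two certificates have the same meaning in the limit and for convex problems.

LEMMA 2.4. *(i) Suppose that $x_k\to\bar x$, that $x_k$ has an $\varepsilon_k$-certificate of either kind with $\varepsilon_k\to0$, and that the Cottle constraint qualification holds at $\bar x$. Then $\bar x$ is a KKT point.*

*(ii) If all the functions are convex and $x$ has an $\varepsilon$-certificate of either kind, then $f(x)\le f(x')+2\varepsilon+\sqrt\varepsilon\|x-x'\|$ for all $x'\in S$.*

PROOF. (i) Using the sum rule for the Lagrangian kind, we obtain in both cases $\|\sum_{i=0}^p\mu_i\tilde\xi_i\|\le\sqrt{\varepsilon_k}$ with $\mu_0=1$. Here $\tilde\xi_i$ averages subgradients of $g_i$ whose mean square distance from $x_k$ is at most $\varepsilon_k$. The weight outside any neighborhood of $\bar x$ tends to zero, so every limit of $\tilde\xi_i$ lies in $\partial g_i(\bar x)$.

Divide by $\sum_{i=0}^p\mu_i$ and pass to a subsequence. We get $0\in\sum_{i=0}^p\bar\mu_i\partial g_i(\bar x)$, where the $\bar\mu_i\ge0$ have sum one and $\bar\mu_ig_i(\bar x)=0$ for $i\in\mathcal P$. The constraint qualification excludes $\bar\mu_0=0$.

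(ii) The subgradient inequalities give $f(x')\ge L(x',\mu)\ge L(x,\mu)-\varepsilon-\sqrt\varepsilon\|x-x'\|$. Moreover, $L(x,\mu)\ge f(x)-\varepsilon$. □

**Computational model.** In a *search of degree $r\ge1$*, the algorithm chooses a curve $\Gamma:[0,1]\to\mathbb R^n$ whose coordinates are polynomials of degree at most $r$. It receives all local information about the functions at every point of the curve, feasible or not. Formally, if two problems with the same input agree on a neighborhood of each curve searched so far, the next curve or the output must be the same for both. An *exact line search* is the case $r=1$, and constant curves give ordinary evaluations.

An *interior evaluation* at $y$ is much weaker. If $y\in S^\circ$, it returns the value and one subgradient of each function, selected by a local rule. Otherwise it reports only that $y\notin S^\circ$.

Other computation is free. Algorithms are measurable and may use a random seed. In the lower bounds the algorithm only has to output a point at which a certificate *exists*.

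## 3 Construction

In this section, we construct problems whose feasible region is a thin winding tube with a triangular cross-section. We write $x=(u,z)\in\mathbb R\times\mathbb R^2$ and set

$$
f(u,z)=|u-4|,\qquad x_1=0.
$$

**Width.** We use two profiles $\theta:\mathbb R\to(0,\infty)$. The *constant profile* is $\theta\equiv s$. For $\varepsilon\le1/100$ and $\ell=10\varepsilon$, the *narrowing profile* is

$$
\theta(u)=\begin{cases}
\ell^2e^{(1-u)/\ell},&u\ge1,\\
\ell^2+\ell(1-u)+\tfrac12(1-u)^2,&0\le u\le1,
\end{cases}
$$

continued by its tangent for $u\le0$. Both profiles are convex, nonincreasing, and differentiable. In both cases $|\theta'|\le1.1$ and $\theta'$ is 1-Lipschitz. The narrowing profile satisfies $\theta(0)\ge1/2$ and $\ell|\theta'|\le\theta$. Integrating the last inequality gives

$$
\theta(u-\ell)\le3\theta(u)\qquad\text{for all }u.\tag{5}
$$

**Center line.** Fix an integer $N\ge1$ and vectors $\omega_1,\dots,\omega_{2N}\in[0,1/8]^2$, and put $\omega_k=0$ for $k\le0$. Define the *depth* $\kappa(u)=N(2-|u-4|)$. If $\kappa(u)=k+t$ with an integer $k\le2N-1$ and $t\in[0,1]$, let

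$$
c(u)=N^{-2}\big(\omega_k\cos^2(\pi t/2)+\omega_{k+1}\sin^2(\pi t/2)\big).\tag{6}
$$

The one-sided derivatives vanish at integer depths, including $u=4$, so $c$ is continuously differentiable. It vanishes outside $[2,6]$. Moreover, $\|c'\|\le\sqrt2\pi/16<1$, and $c'$ is Lipschitz with constant $\sqrt2\pi^2/16<1$.

**Constraints.** Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero. Then $\max_ia_i^Tq\ge\|q\|/2$ for all $q\in\mathbb R^2$. With $q=z-c(u)$, define

$$
G_i(u,z)=a_i^Tq-\theta(u),\qquad
g_i=\min\big\{\theta(u),\ G_i+6\max\{0,G_1,G_2,G_3\}\big\}
$$

for $i=1,2,3$. The *smooth problem* has constraints $G_i\le0$, and the *capped problem* has constraints $g_i\le0$. The cap hides the center line from points outside the tube.

LEMMA 3.1. *For either profile and every $\omega$, the following hold.*

*(i) The two problems have the same sets $S$ and $S^\circ$. On $S$ we have $g_i=G_i$ and $\|q\|\le2\theta(u)$.*

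*(ii) If $\|q\|\ge4\theta(u)$, then $g_i=\theta(u)$ for $i=1,2,3$.*

*(iii) Each $G_i$ is $2.5$-Lipschitz with a 2-Lipschitz gradient, and each $g_i$ is 20-Lipschitz.*

*(iv) Both problems satisfy the Cottle constraint qualification with margin $1/4$ at every point.*

*(v) We have $g_i(x_1)=-\theta(0)$ and $f(x_1)-\min_Sf=4$. The set $S\cap\{f\le f(x_1)\}$ is compact.*

PROOF. If $\max_jG_j\le0$, then $g_i=G_i$ and $\|q\|/2\le\theta$. Otherwise a maximizing index $i$ has $g_i>0$. This proves (i). Part (ii) follows from

$$
G_i+6\max_jG_j\ge-\|q\|-\theta+3\|q\|-6\theta=2\|q\|-7\theta.
$$

Part (iii) follows from $\nabla G_i=(-a_i^Tc'(u)-\theta'(u),\,a_i)$.

For (iv), note that $\sum_iG_i=-3\theta\ne0$. Hence at most two of the $G_i$ vanish at any point, and a convex combination of two of the $a_i$ has norm at least $1/2$. This settles the smooth problem.

Now let $g_i(x)=0$. Then $\|q\|<4\theta$ by (ii), and $g_i=G_i+6\max\{0,G_1,G_2,G_3\}$ near $x$. Since $(0,q)^T\nabla G_j=G_j+\theta$, every $\xi\in\partial g_i(x)$ satisfies

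$$
(0,q)^T\xi\ge G_i+\theta+6\max\{0,G_1,G_2,G_3\}=\theta.
$$

The inequality passes to convex combinations over the vanishing constraints, and these therefore have norm at least $1/4$.

Finally, (v) follows from $c(0)=0$, from $(4,c(4))\in S$, and from (i). □

## 4 Lower Bound

We first show that Lagrangian certificates exist only near the middle of the tube. With common weights, the transversal components cancel only if $\sum_i\mu_ia_i$ is small, and then the winding of the tube cancels too. After that, we show that no algorithm reaches the middle quickly.

LEMMA 4.1. *Let $\varepsilon\le1/100$ and let $x=(u,z)\in S$ with $|u-4|\ge1$. For the constant profile, $x$ has no partial Lagrangian $\varepsilon$-certificate. For the narrowing profile, $x$ has no Lagrangian $\varepsilon$-certificate. These statements hold for both problems. For the smooth problem they hold even if infeasible bundle points are allowed.*

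PROOF. The problems agree on $S$, and $S^\circ$ is open. It therefore suffices to treat the smooth problem with arbitrary bundle points $y_j=(u_j,z_j)$.

Suppose that (2) holds, and put $m=\sum_i\mu_i$ and $v=\sum_i\mu_ia_i$. Then

$$
L(x,\mu)=|u-4|+v^T(z-c(u))-m\theta(u),
$$

$$
\xi_j=\big(\phi_j-v^Tc'(u_j)+m|\theta'(u_j)|,\ v\big),
$$

where $\phi_j$ is a subgradient of the absolute value at $u_j-4$. By (2), both $\|v\|$ and the absolute value of the first component of $\tilde\xi$ are at most $0.1$.

The indices with $|u_j-u|\ge1$ have total weight at most $\varepsilon$. For all other indices, $\phi_j=\operatorname{sign}(u-4)$. Thus $|\sum_j\lambda_j\phi_j|\ge1-2\varepsilon$, and

$$
m\sum_j\lambda_j|\theta'(u_j)|\ge1-2\varepsilon-0.2>\tfrac34.\tag{7}
$$

This is impossible for the constant profile.

Consider the narrowing profile and suppose that (3) also holds. By (7), $m>0.75/1.1>0.6$, so $2\|v\|\le m/3$. Since $\|q\|\le2\theta(u)$, the complementarity condition gives

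$$
\varepsilon\ge m\theta(u)-v^Tq\ge\tfrac23m\theta(u).\tag{8}
$$

Let $E_j=\theta(u)-\theta(u_j)-\theta'(u_j)(u-u_j)\ge0$. The linearization error of $f$ between $y_j$ and $x$ is zero if $|u-u_j|<1$, and at most $2|u-u_j|$ otherwise. Hence it is at most $2(u-u_j)^2$. The linearization error of $v^T(z-c(u))$ is at most $\|v\|(u-u_j)^2/2$ in absolute value. It follows from (2) and (3) that

$$
m\sum_j\lambda_jE_j\le\varepsilon+2\varepsilon+0.05\varepsilon\le4\varepsilon.\tag{9}
$$

By (5) and convexity,

$$
3\theta(u)\ge\theta(u-\ell)\ge\theta(u_j)+\theta'(u_j)(u-\ell-u_j)
=\theta(u)-E_j+\ell|\theta'(u_j)|.
$$

Multiply by $m\lambda_j$ and sum. Using (7), (8), and (9), we obtain

$$
7.5\varepsilon=\tfrac34\ell<2m\theta(u)+m\sum_j\lambda_jE_j\le7\varepsilon,
$$

a contradiction. □

From now on, $\omega_1,\dots,\omega_{2N}$ are independent and uniform on $[0,1/8]^2$. We assume that

$$
\theta(u)\le\vartheta:=\frac1{10^6rN^5}\qquad\text{for }u\in[2,6],\tag{10}
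$$

and define the closed sets

$$
U_k=\{(u,z)\mid\kappa(u)\ge k,\ \|z-c(u)\|\le4\theta(u)\},\qquad k=1,\dots,N.
$$

They decrease with $k$, and $U_k$ depends only on $\omega_k,\dots,\omega_{2N}$.

LEMMA 4.2. *Under (10), a fixed polynomial curve of degree at most $r$ meets $U_1$ with probability less than $1/(3N)$.*

PROOF. The set $U_1$ lies in $Q=[2,6]\times[-1,1]^2$. Cut the parameter interval wherever a nonconstant coordinate of the curve equals a multiple of $\vartheta$ in the corresponding side of $Q$. There are at most $r(8/\vartheta+3)$ cuts, and hence at most $9r/\vartheta$ closed pieces. By the intermediate value theorem, two points of one piece that lie in $Q$ differ by at most $\vartheta$ in every coordinate.

A piece can meet $U_1$ only if it contains a point $(u_0,z_0)\in Q$ with $\kappa(u_0)\ge1$. Fix such a point, independently of $\omega$. If the piece meets $U_1$ at $(u,z)$, then

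$$
\|z_0-c(u_0)\|_\infty\le\|z_0-z\|_\infty+\|z-c(u)\|+\|c(u)-c(u_0)\|\le6\vartheta.
$$

By (6), one of the random vectors enters $c(u_0)$ with coefficient at least $1/(2N^2)$. Given the others, $c(u_0)$ is uniform on a square of side at least $1/(16N^2)$. Thus the piece meets $U_1$ with probability at most $(192\vartheta N^2)^2$. Summing over the pieces gives $331776\,r\vartheta N^4<1/(3N)$. □

LEMMA 4.3. *Assume (10). An algorithm that makes fewer than $N$ searches of degree $r$ on the random capped problem outputs a feasible point with $|u-4|\le1$ with probability at most $1/3$.*

PROOF. Fix the random seed. Extend the list of searched curves to $\Gamma_1,\dots,\Gamma_N$ by constant curves at the output. Let $A_k$ be the event that $\Gamma_j$ misses $U_j$ for every $j\le k$, with $A_0$ the sure event.

If $\omega$ and $\omega'$ have the same first $j$ entries, their capped problems agree on the open complement of $U_j(\omega)\cup U_j(\omega')$. Indeed, the center lines agree at depths below $j$. At the remaining points of this complement, all constraints equal $\theta(u)$ by Lemma 3.1(ii).

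Now let $\omega,\omega'\in A_{k-1}$ have the same first $k-1$ entries. Induction on $j$ shows that the two runs choose the same curves $\Gamma_j$ for $j\le k$. Thus, once $\omega_1,\dots,\omega_{k-1}$ are fixed, $\Gamma_k$ is one fixed curve on the event $A_{k-1}$.

The set $U_k$ is independent of these entries and is contained in $U_1$. Lemma 4.2 therefore gives $\Pr(A_{k-1}\setminus A_k)\le1/(3N)$, and so $\Pr(A_N)\ge2/3$. On $A_N$ the output is outside $U_N$, which contains every feasible point with $|u-4|\le1$. Averaging over the seed completes the proof. □

THEOREM 4.4. *Let $0<\varepsilon\le1/100$. Consider problems (1) with $n=p=3$, $M=20$, and $\Delta=4$ that have a compact initial feasible level set and satisfy the Cottle constraint qualification with margin $1/4$ at every point. For every randomized algorithm using searches of degree $r$, the following hold.*

*(i) Let $0<s\le1$. If the algorithm makes fewer than*
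$$
\big\lfloor\tfrac1{16}(rs)^{-1/5}\big\rfloor
$$
*searches, there is such a problem with initial slack $s$ on which, with probability at least $2/3$, its output has no partial Lagrangian $\varepsilon$-certificate.*

*(ii) If the algorithm makes fewer than*
$$
\big\lfloor\tfrac17r^{-1/5}e^{1/(50\varepsilon)}\big\rfloor
$$
*searches, there is such a problem with initial slack at least $1/2$ on which, with probability at least $2/3$, its output has no Lagrangian $\varepsilon$-certificate.*

*For algorithms using interior evaluations, both statements hold with $r=1$, a convex objective, and constraints with 2-Lipschitz gradients. In that case they hold even if certificates may use infeasible bundle points.*

PROOF. Let $N$ be the displayed integer, which we may assume to be positive. In (i), take the constant profile. Condition (10) holds because $16^5>10^6$. In (ii), take the narrowing profile. On $[2,6]$ we have $\theta\le e^{-1/(10\varepsilon)}/100$, so (10) holds because $7^5>10^4$.

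By Lemmas 4.1 and 4.3, the output has a certificate of the stated kind with probability at most $1/3$, over $\omega$ and the seed. Hence this bound holds for some fixed $\omega$. Lemma 3.1 shows that the corresponding capped problem has the required properties.

For the last assertion, an interior evaluation of the smooth problem can be simulated by one constant-curve search on the capped problem, by Lemma 3.1(i). The same argument therefore applies to the smooth problem. □

REMARK 4.5. Each iteration of [11, Algorithm 3.1] evaluates the functions on one segment. Under the assumptions of Remark 2.3, and with $\varepsilon\le1/100$ given by (4), there is thus a problem on which it cannot stop at Step 2 before iteration $\lfloor e^{1/(50\varepsilon)}/7\rfloor$. Replacing segments by curves of degree $r$ lowers this bound only by a factor of order $r^{1/5}$. Part (i) shows that dropping the test on $w_k^2$ still leaves a cost exponential in $\log(1/s)$.

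## 5 Method with Separate Aggregation

We now return to the general problem (1) and give a method that finds a separate certificate. Like the method of [11], it decreases $f$ at serious steps, keeps its iterates and bundle points strictly feasible, and uses no penalty or barrier function. A serious step may halve a slack, so the slacks can become exponentially small. The direction is therefore found by cutting planes, whose number depends only on the logarithm of the slack.

ALGORITHM 5.1. (Interior bundle method with separate aggregation.)

*Data:* The tolerance $\varepsilon$ and a point $x_1\in S^\circ$.

*Step 0: (Initialization.)* Set $\delta=\sqrt\varepsilon$, $\tau=\varepsilon/40$, and $x=x_1$. Set $b_0=2$ and $b_i=0$ for $i\in\mathcal P$.

*Step 1: (Scaling.)* Set $\sigma_0=\tau$ and $\sigma_i=|g_i(x)|/2$ for $i\in\mathcal P$. Let $\sigma=\min_{0\le i\le p}\sigma_i$. Empty the list of cuts $(i_j,\zeta_j,\alpha_j)$.

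*Step 2: (Stopping test.)* Stop if there are weights $\nu_j\ge0$ with sum one such that

$$
\sum_j\nu_j\Big(b_{i_j}-\frac{1+\alpha_j}{10}\Big)>\frac\delta2\Big\|\sum_j\nu_j\zeta_j\Big\|.\tag{11}
$$

*Step 3: (Direction.)* Let $d$ be the center of gravity of

$$
C=\Big\{d'\ \Big|\ \|d'\|\le\delta,\ \ \zeta_j^Td'+b_{i_j}\le\frac{1+\alpha_j}{5}\text{ for all }j\Big\}.
$$

*Step 4: (Serious step.)* Define

$$
h_i(t)=\frac{g_i(x+td)-g_i(x)}{\sigma_i}+b_it,\qquad H(t)=\max_{0\le i\le p}h_i(t).
$$

If $H(1)\le1$, replace $x$ by $x+d$ and go to Step 1.

*Step 5: (Null step.)* Find $t\in(0,1]$, an index $i\in\{0,\dots,p\}$, and $\xi\in\partial g_i(y)$, where $y=x+td$, such that

$$
0\le h_i(t)=H(t)\le\tfrac32,\qquad A:=\frac{\xi^Td}{\sigma_i}+b_i\ge\tfrac12.\tag{12}
$$

Store $y$ and $\xi$, add the cut $(i,\zeta,\alpha)$ given by

$$
\zeta=\frac{\xi}{\sigma_i},\qquad
\alpha=\frac{|g_i(x)-g_i(y)-\xi^T(x-y)|}{\sigma_i},
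$$

and go to Step 2.

If $x+td\notin S^\circ$, then $H(t)\ge2$. Hence all iterates and stored points are strictly feasible. We call a function *$\rho$-weakly convex*, where $\rho\ge0$, if it becomes convex when $\frac\rho2\|\cdot\|^2$ is added.

LEMMA 5.2. *Steps 4 and 5 can be carried out with one exact line search. If all the functions are $\rho$-weakly convex, with $M$ and $\rho$ known, they can be carried out with $O(\log((M+\rho)/\sigma))$ interior evaluations.*

PROOF. Suppose that $H(1)>1$. Let $t_1$ be the first time at which $H=1$, and let $t_0$ be the last earlier time at which $H=0$. Apply Lebourg's theorem to the function

$$
(y,t)\mapsto\max_i\{(g_i(y)-g_i(x))/\sigma_i+b_it\}
$$

between $(x+t_0d,t_0)$ and $(x+t_1d,t_1)$. At some $t\in(t_0,t_1)$ it has a subgradient whose inner product with $(d,1)$ is at least one. This subgradient is a convex combination of vectors $(\xi/\sigma_i,b_i)$ with $h_i(t)=H(t)$ and $\xi\in\partial g_i(x+td)$. Since $0<H(t)<1$, one of them satisfies (12).

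For the second assertion, let $\bar H=\min\{1,\max\{0,H\}\}$. One interior evaluation determines $\bar H(t)$ and decides whether $H(t)\le1$. Bisect $[0,1]$, each time keeping a half on which $\bar H$ increases most. After $k=\lceil\log_2((4M+\rho)/\sigma)\rceil$ bisections, we have an interval $[t',t]$ with

$$
\bar H(t)-\bar H(t')\ge t-t'=2^{-k}.
$$

Thus $H(t)>0$, $H(t')<1$, and $H(t)-H(t')\ge2^{-k}$. The Lipschitz constant of $H$ is at most $M/\sigma+2\le2M/\sigma$, so $H(t)\le3/2$. Choose $i$ with $h_i(t)=H(t)$ and any $\xi\in\partial g_i(x+td)$. Weak convexity gives

$$
2^{-k}\le h_i(t)-h_i(t')\le A\,2^{-k}+\frac{\rho}{2\sigma}4^{-k},
$$

whence $A\ge1/2$. □

LEMMA 5.3. *If Algorithm 5.1 stops, its stored subgradients give a separate $\varepsilon$-certificate at $x$.*

PROOF. Discard the cuts of weight zero. Let $\nu^{(i)}$ be the total weight of the cuts with $i_j=i$. Inequality (11) reads

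$$
\frac1{10}\sum_j\nu_j(1+\alpha_j)+\frac\delta2\Big\|\sum_j\nu_j\zeta_j\Big\|<2\nu^{(0)},
$$

so $\nu^{(0)}>0$. Define

$$
\mu_i=\frac{\tau\nu^{(i)}}{\sigma_i\nu^{(0)}},\qquad \lambda_j=\frac{\nu_j}{\nu^{(i_j)}}.
$$

Then $\mu_0=1$. The stored points with $i_j=i$ and the weights $\lambda_j$ form a bundle for $g_i$ within distance $\delta$ of $x$. If there are none, then $\mu_i=0$ and any subgradient at $x$ serves. Multiplying the inequality by $\tau/\nu^{(0)}$ gives

$$
\frac1{10}\sum_{i=0}^p\mu_i\sigma_i+\frac1{10}\sum_{i=0}^p\mu_i\tilde\alpha_i+\frac\delta2\Big\|\sum_{i=0}^p\mu_i\tilde\xi_i\Big\|<2\tau.
$$

The three terms are nonnegative. Hence the complementarity residual is less than $40\tau=\varepsilon$, the linearization error is less than $20\tau$, and the norm is less than $4\tau/\delta<\sqrt\varepsilon$. □

THEOREM 5.4. *Let the functions in (1) be $M$-Lipschitz, and let $s$, $\Delta$, and $\varepsilon$ be as in Section 2. Put*

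$$
\Lambda_\rho=\frac\Delta\varepsilon+\log\frac{M+\rho}{s\varepsilon}.
$$

*Algorithm 5.1 finds a strictly feasible point and a separate $\varepsilon$-certificate with $O(n\Lambda_0\Delta/\varepsilon)$ exact line searches. If all the functions are $\rho$-weakly convex, with $M$ and $\rho$ known, it needs $O(n\Lambda_\rho^2\Delta/\varepsilon)$ interior evaluations. The implied constants are absolute, and no constraint qualification is required.*

PROOF. A serious step gives $f(x+d)\le f(x)-\tau$ and $g_i(x+d)\le g_i(x)/2$ for $i\in\mathcal P$. Hence there are at most $\Delta/\tau$ serious steps, and throughout the run

$$
\sigma\ge\tau s\,2^{-\Delta/\tau}.\tag{13}
$$

Suppose that Step 2 does not stop. By the minimax theorem there is $d^*$ with $\|d^*\|\le\delta/2$ and

$$
\zeta_j^Td^*+b_{i_j}\le(1+\alpha_j)/10\qquad\text{for all }j.
$$

For an empty list, take $d^*=0$. We have $\|\zeta_j\|\le M/\sigma$ and $\sigma/(10M)\le\delta/2$. Therefore $C$ contains the ball of radius $\sigma/(10M)$ around $d^*$. In particular, Step 3 is well defined.

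At a null step, (12) gives

$$
\alpha=|tA-h_i(t)|\le\max\{A,3/2\}\le3A.
$$

Together with $1\le2A$, this yields $(1+\alpha)/5\le A=\zeta^Td+b_i$. If $\zeta=0$, then $i=0$, $A=2$, and $\alpha\le2$, so (11) holds with all the weight on the new cut. Otherwise the new set $C$ lies in the half-space $\zeta^Td'\le\zeta^Td$.

By Grünbaum's theorem [9], a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. If $k$ consecutive null steps occur without stopping, it follows that

$$
(1-1/e)^k\ge\Big(\frac{\sigma}{10M\delta}\Big)^n.
$$

By (13), $k=O(n\Lambda_0)$. Multiplying by the number of visits to Step 1 bounds the number of line searches. Lemma 5.2 and (13) then bound the number of evaluations, and Lemma 5.3 supplies the certificate. □

On the classes of Theorem 4.4, Algorithm 5.1 uses $O(\log(2/s))$ line searches in case (i), for fixed $\varepsilon$, and $O(\varepsilon^{-2})$ in case (ii). On the smooth problems it uses $O(\log^2(2/s))$ and $O(\varepsilon^{-3})$ interior evaluations, respectively. Thus the gap between the certificates occurs on the same problems and with the same information.

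REMARK 5.5. At a fixed tolerance, a separate certificate can have large multipliers and can hold far from every minimizer. On our problems this cannot be avoided. By Lemma 4.3, any stopping rule that is reached in few searches must accept points with $|u-4|>1$, while all minimizers have $u=4$.

## 6 Conclusions

We have shown that the main stopping test of the limited memory interior point bundle method has worst-case complexity $\exp(\Theta(1/\varepsilon))$ on nonconvex Lipschitz problems with fixed constants and three variables and constraints. This holds under the Cottle constraint qualification and with exact curvilinear searches of any fixed degree. With separate weights, a test with the same limiting meaning can be passed in polynomially many line searches, while strict feasibility and monotone descent are kept.

The results count searches and evaluations only. Algorithm 5.1 computes centers of gravity and stores many cuts, so it is not a limited memory method. Also, the margin in our examples concerns the active constraints, as in the Cottle condition used in [11]. The examples do not satisfy the stronger qualification of [8] with fixed constants, and our lower bound says nothing about problems that do.

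## Appendix

**Upper bound for Lagrangian certificates.** The following theorem shows that the exponents in Theorem 4.4 have the right order.

THEOREM A.1. *Under the assumptions of Section 2, with $M$, $s$, and $\Delta$ known, let $0<\eta\le1$ and $K=(1+p/s)e^{\Delta/\eta}$. With $O(M^4K^4\varepsilon^{-5/2}\log K)$ exact line searches, a deterministic algorithm finds $x\in S^\circ$, $\mu\ge0$, and a bundle for $L(\cdot,\mu)$ that satisfy (2), $\tilde\alpha\le\varepsilon$, and $\sum_{i\in\mathcal P}\mu_i|g_i(x)|\le\eta$.*

The choice $\eta=1$ gives a partial certificate at a cost polynomial in $1/s$. The choice $\eta=\varepsilon$ gives a Lagrangian $\varepsilon$-certificate at cost $\exp(O(1/\varepsilon))$ when the other parameters are fixed.

PROOF. On $S^\circ$ define

$$
R(x)=1+\sum_{i\in\mathcal P}\frac1{|g_i(x)|},\qquad \Phi=f+\eta\log R.
$$

We have $\Phi(x_1)-\inf\Phi\le\eta\log K$, and $\Phi(x)\le\Phi(x_1)$ implies $R(x)\le K$. At such a point $x$, freeze the multipliers

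$$
\mu_i=\frac{\eta}{R(x)\,g_i(x)^2}.
$$

Then $\sum_i\mu_i|g_i(x)|\le\eta$ and $\sum_i\mu_i\le K$. Thus $L=L(\cdot,\mu)$ is Lipschitz with constant $M_L=2MK$.

Let $\delta=\varepsilon/(8M^2K^2)$ and $\|y-x\|\le\delta$. The numbers $t_i=(g_i(y)-g_i(x))/|g_i(x)|$ satisfy $|t_i|\le MK\delta\le1/8$, so $y\in S^\circ$. From $(1-t_i)^{-1}\le1+t_i+2t_i^2$ and the concavity of the logarithm,

$$
\Phi(y)-\Phi(x)\le L(y)-L(x)+2\eta(MK\delta)^2\le L(y)-L(x)+\tfrac14\delta\sqrt\varepsilon.\tag{14}
$$

Start with $\tilde\xi\in\partial L(x)$. While $\|\tilde\xi\|^2>\varepsilon$, search the segment from $x$ to $x+d$, where $d=-\delta\tilde\xi/\|\tilde\xi\|$.

If $L(x+d)\le L(x)-\delta\|\tilde\xi\|/2$, move to $x+d$ and restart with new multipliers. By (14), $\Phi$ decreases by at least $\delta\sqrt\varepsilon/4$. This happens at most $32M^2K^2\varepsilon^{-3/2}\log K$ times.

Otherwise Lebourg's theorem gives a subgradient $\xi$ of $L$ on the segment with $\xi^T\tilde\xi<\|\tilde\xi\|^2/2$. Replace $\tilde\xi$ by $(1-\lambda)\tilde\xi+\lambda\xi$, where $\lambda=\|\tilde\xi\|^2/(8M_L^2)$. The new squared norm is at most

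$$
(1-\lambda)\|\tilde\xi\|^2+4\lambda^2M_L^2=\|\tilde\xi\|^2-\frac{\|\tilde\xi\|^4}{16M_L^2}.
$$

Hence $1/\|\tilde\xi\|^2$ increases by at least $1/(16M_L^2)$, and there are at most $16M_L^2/\varepsilon+1$ consecutive steps of this kind.

On termination, all bundle points are strictly feasible and within distance $\delta$ of $x$. Since $\delta^2\le\varepsilon$ and $\tilde\alpha\le2M_L\delta\le\varepsilon$, the required inequalities hold. Multiplying the two step counts gives the bound. □
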